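# PAC Statistical Model Checking of Stochastic Games in Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking (SMC) is valued for its small memory footprint. Yet efficient black-box algorithms for unbounded reachability keep a record of the states they visit. We ask which states must be remembered, and what forgetting the others costs. For Markov chains, three stored states and a few counters suffice. With room for $M$ states, a simulation can be stopped soundly after $\tilde O\big(\lceil n/M\rceil H/p_{\min}\big)$ steps, where the size $n$ of the bottom components and the hitting time $H$ need not be known. We prove that this trade-off is optimal up to logarithmic factors. For sparse chains, grey-box access removes the factor $1/p_{\min}$ but not the factor $n/M$. For stochastic games, polynomially many steps suffice when, in addition, only the states offering a choice are stored. With half a bit per such state, exponentially many steps are necessary.

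## 1 Introduction

**Statistical model checking (SMC)** [YS02] estimates the probability of a property from simulations. For a step-bounded property of a Markov chain, it only has to store the current state and a few counters.

For *unbounded* reachability, one must also decide when to abandon a simulation that has not reached the goal. In the *black-box* setting, the only prior knowledge is a lower bound $p_{\min}$ on the positive transition probabilities. Daca et al. [DHKP16] stop a simulation of a Markov chain once every state of a candidate bottom component has been visited often enough. Ashok, Křetínský and Weininger [AKW19] extend this test to Markov decision processes (MDP) and stochastic games (SG), with probably approximately correct (PAC) guarantees. They also introduce a *grey-box* setting, where the number of successors of each action is known.

These tests keep a counter for every state of the candidate. In [AKW19], the $O(|\mathsf S|^2|\mathsf A|)$ memory of model-based learning is weighed against the $O(|\mathsf S||\mathsf A|)$ of model-free learning. Either way, the state-space explosion returns through the stopping rule. We ask whether it has to.

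**Our contribution** is an answer with nearly matching upper and lower bounds.

1. We give a stopping rule that works with room for any number $M\ge1$ of states (Theorem 1). Instead of looking for exits of a stored component, it looks for *moderately rare* states, which can be done a few states at a time.
2. We solve SG while storing only the states where a player has a choice, together with $O(M)$ others (Theorem 2). The number of steps is polynomial in the size and hitting time of the game.
3. We show that the slowdown of about $n/M$ is unavoidable for all algorithms, including those using hashing or sketching (Theorem 4). In the black box it *multiplies* the cost $1/p_{\min}$. In the grey box that cost disappears (Theorem 3), but the slowdown remains.
4. We show that memory for choices can only be saved at an exponential price (Theorem 5).

In short, polynomial-time SMC needs memory for non-determinism, but not for probabilistic behaviour.

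### Related work

Without storing states, one can cut all simulations at a length of order $p_{\min}^{-|\mathsf S|}$ [BCC+14]. This requires a bound on $|\mathsf S|$ and takes exponential time even on fast-mixing chains. Other stopping rules need the topology or spectral information; see [DHKP16]. Recent work improves the statistics of model-based SMC [MWW24, KMWW26] or decentralises learning in games [ACK26], and remains tabular.

Two approaches use little memory but give different guarantees. *Lightweight scheduler sampling* [LST14] bounds the optimum from one side only. The restart strategies of Esparza and Grande [EG23] use logarithmic memory to eventually execute a violating run, but never certify an upper bound on a probability. We know of no earlier black-box PAC algorithm with sublinear memory and time polynomial in the hitting time, and of no earlier time–memory lower bound for the problem.

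Our test borrows the moving base state from Brent's cycle detection [Bre80] and the multi-pass scan from Munro and Paterson [MP80]. For deterministic systems, Brent's method needs one stored state and loses only a constant factor in time. Theorem 4 shows that this fails once the system flips coins. Our game algorithm uses the delayed updates of [SLW+06], the merging of end components of [BCC+14], and the best exits of [KKKW18, AKW19].

The closest *lower bounds* concern the hide-and-seek problem [Sha14], the memory-bounded coupon collector [RZ20], and the random-query model [RZ20, Din24]. In our problem a rare anomaly must be found against a background that is itself unknown and too large to store. We handle this with the conditioning technique of [BJKS04]. Lemma 5 is a variant of the chain rule for Hellinger distance [Jay09].

## 2 Preliminaries

### 2.1 Stochastic games and reachability

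An SG has a finite set of states $\mathsf S$, each owned by Maximizer or Minimizer, and an initial state $s_0$. Each state $s$ has a non-empty finite set of actions $\mathsf{Av}(s)$, and each action has a successor distribution $\mathbb T(s,a)$ with support $\mathsf{Post}(s,a)$. In an MDP, Maximizer owns all states. In a Markov chain, every state has one action.

Goal states are treated as absorbing. The *value* $\mathsf V(s)$ is the probability of reaching a goal from $s$ under optimal play. It is the same for memoryless and for history-dependent strategies.

A *decision state* is a non-goal state with at least two actions. A *profile* picks one action in every state and so induces a Markov chain. A run of a finite chain almost surely enters a bottom strongly connected component (BSCC).

### 2.2 Access and memory

**Definition 1 (Black box and grey box [AKW19]).** A *black-box* algorithm is given $p_{\min}$. It sees the current state, its owner, its actions and whether it is a goal. In one *step* it either plays an action, for whichever player is to move, or restarts in $s_0$. A *grey-box* algorithm also sees $|\mathsf{Post}(s,a)|$ for the actions of the current state.

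States are presented as bit strings, which we order lexicographically. The task is to return an interval of width at most $\varepsilon$ that contains $\mathsf V(s_0)$ with probability at least $1-\delta$, where $\varepsilon,\delta\le\frac12$.

For the lower bounds we allow arbitrary algorithms.

**Definition 2 (Memory).** The memory content of an algorithm is a natural number. Its next move and next content are an arbitrary random function of the present content and of what it currently sees.

The algorithm is *sound* if its intervals have width less than 1 and, on every game respecting $p_{\min}$, it returns a wrong interval with probability at most $1/10$. It *runs within $T$ steps and $\beta$ bits* on a game if, with probability at least $9/10$, it stops within $T$ steps and its content stays below $2^\beta$.

### 2.3 Parameters

The following are maxima over all profiles, in the induced chain restricted to the states reachable from $s_0$. None of them is known to our algorithms.

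- $n$ is the number of states of a BSCC.
- $H$ is the largest of the expected times to enter a BSCC from any state, and to get from $x$ to $y$ in at least one step for $x,y$ in the same BSCC.
- $H'\ge H$ is defined in the same way, with a transition of the BSCC to be taken in place of a state $y$ to be visited.
- $h$ is one plus the expected number of visits to decision states outside BSCCs, starting in $s_0$.

Clearly $h\le H+1$. Also $n\le H$, since mean return times are reciprocals of stationary probabilities.

Let $m$ be one plus the number of state-action pairs at decision states. A *word* holds a state, an action, or a number with $O\big(\log\frac{mH}{p_{\min}\varepsilon\delta}\big)$ bits. The notation $\tilde O$ hides powers of this logarithm.

## 3 Algorithm

### 3.1 Looking for rare states instead of exits

We begin with Markov chains. An *excursion* from $x$ is the part of a run from a visit to $x$ until the next one. It is infinite if the run never returns.

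Suppose an excursion visits $y$ with probability $\theta$. Then it visits each successor of $y$ with probability at least $p_{\min}\theta$. So visit probabilities cannot jump from large to negligible. If some reachable state is too rare to be seen, another one is frequent enough to be seen and rare enough to be recognised as rare.

That state is a property of the chain rather than of the sampled path. We can therefore search for it in several passes, although the black box never replays a path. Each pass, called a *window*, consists of $r$ fresh excursions.

**Algorithm 1.** Searching for a rare state

```
procedure SCAN(x, r, R)                     // the current state is x
    u ← −∞
    loop
        simulate r excursions from x, keeping the M smallest states
            y > u that occur, each with the number C(y) of these
            excursions in which it occurs
        if some kept y has C(y) < R then return false
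        if fewer than M states are kept then return true
        u ← the largest kept state
```

A state kept at the end of a window entered the table at its first occurrence and was never evicted. Its count is therefore exact. To count each excursion once, we also store the index of the last excursion in which the state occurred.

*Example 1.* Take states $0,\dots,1000$, where $1000$ is the goal and every other state $i$ moves to $i+1$ or to $0$ with equal probability. The value is 1, but no feasible simulation reaches the goal. State 0 recurs every two steps on average, so watching it return would wrongly suggest a BSCC.

An excursion from 0 visits $i$ with probability $2^{-i}$. For $r=2^{10}R$, state 12 occurs in about $R/4$ excursions of *every* window. Whichever window inspects it will very likely reject. ◁

**Lemma 1 (SCAN is correct).** *Let $r\ge R$ and $B\ge1$ be integers. The probability that SCAN returns true within $B$ steps, without having visited every state reachable from $x$, is at most $2Be^{-p_{\min}R/6}$.*

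A completed scan is a closed walk. If it visits every state reachable from $x$, these states form a BSCC. The algorithm has then traversed the whole component without holding it in memory.

### 3.2 Stopping a simulation

We know neither a recurrent state nor a suitable $r$, so we find both by doubling.

**Algorithm 2.** Stopping rule

```
procedure BOTTOM(δ)
    for stages j = 1, 2, ... do
        x ← the current state
        R ← ⌈6 ln(8^(j+1)/δ) / p_min⌉
        for r = 2R, 4R, 8R, ... do     // abandon the stage after 2^j steps
            if SCAN(x, r, R) then return
```

**Lemma 2.** *With probability at least $1-\delta$, BOTTOM returns within*
$$O\Big(\frac{H}{p_{\min}}\Big\lceil\frac nM\Big\rceil\log\frac{H}{p_{\min}\delta}\Big)$$
*steps, and the states visited by its last scan form a BSCC.*

Besides the current state, BOTTOM stores $M+2$ states and $O(M)$ counters.

To estimate the value, run $K=\lceil2\ln(4/\delta)/\varepsilon^2\rceil$ simulations. Stop each at a goal or when BOTTOM$(\delta/(2K))$ returns. With probability at least $1-\delta/2$, each simulation sees a goal exactly if its infinite continuation does. Hoeffding's inequality for the infinite runs then gives the following.

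**Theorem 1.** *For every $M\ge1$ there is a black-box algorithm for Markov chains with the following property. With probability at least $1-\delta$, it returns a correct interval of width at most $\varepsilon$, using $O(M)$ words and*
$$\tilde O\Big(\frac1{\varepsilon^2}\cdot\frac{H}{p_{\min}}\Big\lceil\frac nM\Big\rceil\Big)\ \text{steps}.$$

### 3.3 Adapting to games: storing decisions only

From now on, a *pair* is either a state-action pair at a decision state or the special pair $z_0$, which starts a simulation. There are $m$ pairs.

The *outcome* of playing a pair $z$ is the next decision state or goal state met; for $z_0$ this may be $s_0$ itself. We write $\mathbf 1$ for any goal, and $\mathbf 0$ if no such state is ever met. Let $P_z$ be the distribution of the outcome and $P_zf$ the expectation of $f$ under it. With $\mathsf V(\mathbf 0)=0$, put $\mathsf V(z)=P_z\mathsf V$. Then $\mathsf V(z_0)=\mathsf V(s_0)$.

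The positive probabilities of $P_z$ can be far below $p_{\min}$. Hence the end-component test of [AKW19] does not apply to this condensed game, and we use BOTTOM instead.

We store the decision states discovered so far, their pairs, and the following data:

- bounds $\mathsf L(z)$ and $\mathsf U(z)$ for each stored pair, initially 0 and 1;
- a partition of the stored states into *classes*, initially singletons;
- a set of *marked* pairs, initially empty;
- a set of *edges* $(z,t)$ with $z$ marked and $P_z(t)>0$, each read as an arc from the state of $z$ to $t$.

All pairs of Maximizer are *active*. At a state of Minimizer, only the first pair minimising $\mathsf L$ is active. We maintain two invariants.

**(I1)** $\mathsf L(z)\le\mathsf V(z)\le\mathsf U(z)$ for every stored pair.

**(I2)** Every marked pair is active and has all its outcomes in its own class. Every class is strongly connected by the edges.

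The *exits* of a class are its active unmarked pairs. A class without exits is *dead*, and so are its states.

For a stored state $s$, let $\mathsf U(s)$ be the largest $\mathsf U(z)$ over the exits of its class, or 0 if the class is dead. Let $\mathsf L(s)$ be the maximum or minimum of $\mathsf L(s,\cdot)$, according to the owner. Unstored decision states have bounds 0 and 1. At $\mathbf 0$ and $\mathbf 1$, both bounds equal the value.

**Lemma 3.** *Under (I1) and (I2), $\mathsf L(t)\le\mathsf V(t)\le\mathsf U(t)$ for every outcome $t$.*

Suppose BOTTOM returns and its last scan visited a non-empty set $Y$ of decision states. The procedure MERGE$(Y)$ marks the pairs played in $Y$ and unites all classes meeting $Y$.

To supply the edges, each scan records, for every decision state, the edge by which it is first entered and the edge by which it is last left. The former make a tree directed away from the first decision state of the scan. The latter make a tree directed towards the last one. As the scan is a closed walk, there is also an edge from the last to the first. Together these at most $2|Y|$ edges connect $Y$ strongly. MERGE adds them and then keeps only an in-tree and an out-tree with a common root in each class. Thus $O(m)$ edges are stored at any time.

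### 3.4 Guidance and guarantee

Simulations follow a profile $\pi$ defined class by class. In a class that is not dead, choose an exit with the largest $\mathsf U$. Its state plays that exit, and every other state plays the first pair on a shortest path of edges towards it. Dead states are assigned any active pair. Thus $\pi$ uses only active pairs at stored states.

**Algorithm 3.** Full algorithm for games

```
η ← 1/2;  store z0
for rounds i = 1, 2, ... while U(z0) − L(z0) ≥ ε do
    m_i ← number of stored pairs;      δ_i ← δ/(6 i²)
    N ← ⌈ln(4 m_i/δ_i) / η²⌉;          K ← ⌈8 m_i N / ε⌉

    repeat K times
        simulate π until a goal, a dead state or an unstored decision
            state is met, or BOTTOM(δ_i/K) returns
        if an unstored decision state was met then store it; end the round
        if BOTTOM returned with Y ≠ ∅ then MERGE(Y); end the round
        if BOTTOM returned with Y = ∅ then record the last outcome as 0

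    for each pair z played at least N times in this round do
        if avgU(z) ≤ U(z) − 2η then U(z) ← U(z) − η
        if avgL(z) ≥ L(z) + 2η then L(z) ← L(z) + η
    if some L(z) changed then
        delete all marks and edges; make all classes singletons
    if no bound changed then η ← η/2
return [L(z0), U(z0)]
```

Here avgU$(z)$ and avgL$(z)$ are the averages of $\mathsf U$ and $\mathsf L$, as they were at the start of the round, over the first $N$ outcomes of $z$ in the round. They need one counter and two sums per pair. All bounds are multiples of $\eta$.

**Theorem 2.** *Let $M\ge1$. On every black-box SG, with probability at least $1-\delta$, Algorithm 3 returns a correct interval of width less than $\varepsilon$, using $O(m+M)$ words and*
$$\tilde O\Big(\frac{m^3h^3}{\varepsilon^4}\cdot\frac{H}{p_{\min}}\Big\lceil\frac nM\Big\rceil\Big)\ \text{steps}.$$

The states without a choice affect the memory only through the word length.

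### 3.5 Using grey-box input

In the grey box, SCAN stores with each kept state $y$ its observed successors $y'$. It counts the excursions that take the transition from $y$ to $y'$. The state $y$ fails unless $|\mathsf{Post}(y)|$ of these counts are at least $R$. In BOTTOM we then drop the division by $p_{\min}$.

**Theorem 3.** *In the grey box, with at most $d$ successors per action, Theorems 1 and 2 hold with $H'$ in place of $H/p_{\min}$ in the step bounds and $dM$ in place of $M$ in the memory bounds. The algorithms do not use $p_{\min}$.*

## 4 Lower bounds

### 4.1 The price of forgetting probabilistic states

**Theorem 4.** *Let $p_{\min}\le\frac12$, $n\ge64$, $64n\le H\le2^{n/2}$ and $\beta\ge1$. There is a family of isomorphic Markov chains, with at most $n$ states, at most two successors per state and both hitting parameters at most $H$, such that the following holds. If a sound algorithm runs within $T$ steps and $\beta$ bits on every member, then*
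$$T=\Omega\Big(\frac{H}{p_{\min}}\Big(1+\frac{n}{\beta\log n}\Big)\Big)\quad\text{in the black box,}$$
$$T=\Omega\Big(H\Big(1+\frac{n}{\beta\log n}\Big)\Big)\quad\text{in the grey box.}$$
*The implied constants are absolute.*

The state names have $O(\log n)$ bits. So for constant $\varepsilon$ and $\delta$, Theorem 1 is worst-case optimal at every $M$, up to a polylogarithm in $H/p_{\min}$. The same holds for Theorem 3 on chains with bounded $d$.

**The chains.** Put $D=\lfloor\log_2(H/32)\rfloor$, $\lambda=\lceil\log_2n\rceil$ and $b=\lfloor n/(8\lambda)\rfloor\ge1$. All two-way branchings below are fair.

- *Delay states* $c_0,\dots,c_{D-1}$, with $c_0$ initial. State $c_j$ moves to $c_{j+1}$ or to $c_0$, where $c_D=g_1$.
- *Gates* $g_1,\dots,g_b$. Gate $g_i$ moves to $g_{i+1}$ or to an entry state $e_i$, where $g_{b+1}=c_0$.
- *Gadgets.* Gadget $i$ has $\lambda$ levels, and level $l$ has the states $(i,l,1)$, $(i,l,2)$, $(i,l,3)$. A tuple $x_i$ of $\lambda$ permutations assigns them the roles *left*, *right* and *shadow* on each level.

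The entry $e_i$ moves to the left state of level 1. Left and right states move to the left or right state of the next level. Shadow states move to the shadow or left state of the next level. On the last level, left and right move to $g_{i+1}$, and the shadow moves to the goal.

Call this chain $\mathcal C_x$, where $x=(x_1,\dots,x_b)$. No shadow state is reachable, so its value is 0.

The chain $\mathcal C_{x,i}$ differs only at $e_i$, which moves to the shadow of level 1 with probability $q$ and to the left state otherwise. Its value is 1. For the black box we take $q=p_{\min}$. For the grey box we take $q=1$, which preserves all numbers of successors.

An algorithm knowing $x$ would recognise a shadow state at once, but $x$ is too large to store. A short fingerprint of $x$ does not help, because each pass shows a fresh random half of the gadgets. Lemma 4 in the appendix makes this precise.

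### 4.2 The price of forgetting decisions

**Theorem 5.** *For $k,A\ge2$ there is a family of deterministic MDPs with $k$ decision states, $A$ actions in each, and $H\le k$, such that the following holds. If a sound black-box or grey-box algorithm runs within $T$ steps and $\beta$ bits on every member, then $T\ge A^k/2^{\beta+1}$.*

The family consists of the familiar combination locks. For $A=2$ and constant $\varepsilon,\delta,p_{\min}$, Theorem 2 solves them in polynomially many steps with $O(k\log k)$ bits. With $k/2$ bits, exponentially many steps are needed.

## 5 Conclusion

PAC SMC of unbounded reachability does not need a model of the visited state space. States without a choice can be forgotten at a slowdown of about $n/M$, which is optimal in the worst case. With boundedly many actions, the worst-case memory needed for polynomial time is linear in the number of decision states, up to the word length.

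We have not optimised the factor $m^3h^3/\varepsilon^4$, and we have not evaluated the algorithms experimentally. For games with many actions, a gap remains between $k\log A$ bits and $kA$ words.

## Appendix: Proofs

Write $p=p_{\min}$. For a binomial variable $C$ with mean $g$, we use $\Pr[C=0]\le e^{-g}$ and the Chernoff bounds
$$\Pr[C\ge R]\le e^{-R/6}\ \text{ if } g\le R/2,\qquad \Pr[C<R]\le e^{-R/4}\ \text{ if } g\ge2R.\tag{1}$$

### A.1 Proof of Lemma 1

Draw an infinite sequence of independent, possibly infinite, excursions from $x$ and group them into windows of $r$. The scan reads a prefix of this sequence. In each window, $C(y)$ is binomial with some mean $g(y)$. Call $y$ *heavy* if $g(y)\ge R/2$ and *light* otherwise. The state $x$ is heavy, since $g(x)=r$.

*Case 1: all states reachable from $x$ are heavy.* Let $Z$ be the set of these states, or a fixed subset of size $B+1$ if there are more. A closed walk of length at most $B$ visits at most $B$ states. So the event in the lemma implies that some state of $Z$ is absent from the first window. This has probability at most $(B+1)e^{-R/2}$.

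*Case 2: some reachable state is light.* Then some heavy state has a light successor $y$. As $y\ne x$, the transition to $y$ does not end the excursion. Hence $pR/2\le g(y)<R/2$. Except with probability $B(e^{-pR/2}+e^{-R/6})$, we have $1\le C(y)<R$ in each of the first $B$ windows.

Assume this, and consider one of these windows that starts with $u<y$, as the first does. If $y$ is kept, the scan returns false. Otherwise $M$ smaller states are kept, so the scan either returns false or continues with $u<y$. By induction it does not return true within $B$ windows, and hence not within $B$ steps.

Both bounds are at most $2Be^{-pR/6}$. □

### A.2 Proof of Lemma 2

Let $\ell_j=\ln(8^{j+1}/\delta)$, so that stage $j$ uses $R_j=\lceil6\ell_j/p\rceil$.

*Correctness.* Only the first $j$ scans of stage $j$ can finish within its $2^j$ steps. By Lemma 1 and the strong Markov property, the probability that some scan wrongly returns true is at most
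$$\sum_{j\ge1}j\,2^{j+1}e^{-\ell_j}=\frac\delta4\sum_{j\ge1}j4^{-j}=\frac\delta9.$$

*Time.* Let $w=\lfloor n/M\rfloor+1$, and let $j$ be least with $2^j\ge34wR_jH$. Write $R=R_j$ and $\ell=\ell_j$. Since $n\le H$, the number $2^{j+1}$ is within the claimed bound. It suffices to show that stage $j$, if reached, is very likely to return.

This stage starts at time $2^j-2\ge100H\ell$. By Markov's inequality, each block of $\lceil2H\rceil$ steps ends in a BSCC with conditional probability at least $\frac12$. So the base state $x$ lies in a BSCC, except with probability $e^{-\ell}$. Assume it does. Let $\xi$ be the length of an excursion and $\mu=\mathbb E\xi\le H$.

Let $\theta_y$ be the probability that an excursion visits a state $y$ of this BSCC. By Wald's identity, the first excursion visiting $y$ ends at expected time $\mu/\theta_y$. This time is at most $2H$, so
$$\theta_y\ge\mu/(2H).\tag{2}$$

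Let $r^*$ be the first value of $r$ with $r\ge4RH/\mu$. Then $r^*\le8RH/\mu$, and $r^*\theta_y\ge2R$ for all $y$. Every scan has at most $w$ windows. By (1), the scan with $r^*$ returns false with probability at most $wne^{-R/4}\le4^je^{-\ell}\le\delta/16$.

That scan and the earlier ones of the stage use at most $2wr^*$ excursions. To bound their length, note that $\xi^i$ is at most $i!$ times the number of tuples $0\le t_1\le\dots\le t_i<\xi$. Summing out $t_i,\dots,t_2$ in turn with the Markov property gives $\mathbb E\xi^i\le i!\,\mu H^{i-1}$. Therefore
$$\mathbb E\,e^{\xi/(2H)}\le1+\mu/H\le e^{\mu/H}.$$
Except with probability $e^{-\ell}$, the first $2wr^*$ excursions thus have total length at most
$$4wr^*\mu+2H\ell\le34wRH\le2^j.$$

The failure probabilities add up to at most $\delta/9+\delta/16+2e^{-\ell}<\delta$. □

### A.3 Proof of Lemma 3

Only stored states $t$ need an argument. The lower bound follows from (I1) and the Bellman equation.

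For the upper bound, let Minimizer play her active pairs until an exit of the class of $t$ is played, and optimally afterwards. Until then only marked pairs are played. By (I2), their outcomes stay in the class and no goal is met. So the goal is reached with probability at most the largest $\mathsf V(z)$ over the exits, or 0 if there are none. By (I1), this is at most $\mathsf U(t)$. □

### A.4 Proof of Theorem 2

Consider round $i$, condition on the past, and assume (I1) and (I2). Extend $\pi$ arbitrarily to unstored states. View the simulations as prefixes of $K$ independent infinite runs under $\pi$.

The *end* of a run is its first outcome of one of the following kinds:

- *closed:* $\mathbf 0$, $\mathbf 1$, or a dead state;
- *open:* an unstored decision state, or a stored state that is not dead and lies in a BSCC.

Put $\gamma=\varepsilon/(4m_i)$. A stored pair is *frequent* if it is played before the end with probability at least $\gamma$. In particular, $z_0$ is frequent.

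**Good rounds.** Call the round *good* if the following hold.

1. On each of the $K$ runs, BOTTOM satisfies the conclusion of Lemma 2.
2. For each pair $z$ played at least $N$ times before the ends, the averages of $\mathsf U$ and $\mathsf L$ over its first $N$ such outcomes are within $\eta$ of $P_z\mathsf U$ and $P_z\mathsf L$.
3. Each frequent pair is played before the end in at least $N$ runs. If an open end has probability at least $\gamma$, some run has one.

Condition 1 fails with probability at most $\delta_i$. The successive outcomes of $z$, padded with fresh samples if necessary, are independent with law $P_z$. By Hoeffding's inequality, condition 2 fails with probability at most $4m_ie^{-2N\eta^2}\le\delta_i$. As $K\gamma\ge2N$ and $\eta\le\frac12$, (1) shows that condition 3 fails with probability at most $(m_i+1)e^{-N/4}\le\delta_i$.

In a good round, BOTTOM returns only after traversing a BSCC. If a run has a closed end, its simulation therefore records exactly the true outcomes up to that end.

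If a run has an open end, its simulation stores a new state or calls MERGE. Indeed, dead classes are closed under $\pi$, so a BSCC containing a decision state that is not dead contains no dead state and no goal.

**Invariants.** Storing a state and resetting the classes preserve both invariants. The active pairs of a stored state change only with $\mathsf L$, and then all marks are deleted.

In a good round, MERGE receives the set $Y$ of all decision states of a BSCC under $\pi$. The pairs it marks are active and have all their outcomes in $Y$. The united class is strongly connected, since $Y$ and the classes meeting it are. So (I2) is preserved.

Moreover, MERGE marks at least one new pair. Each state of $Y$ can reach the chosen exit of its class under $\pi$, so this exit is played in $Y$.

If $\mathsf U(z)$ is lowered, Lemma 3 gives
$$\mathsf V(z)\le P_z\mathsf U\le\mathrm{avgU}(z)+\eta\le\mathsf U(z)-\eta.$$
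The argument for $\mathsf L$ is symmetric, so (I1) is preserved.

By induction, with probability at least $1-3\sum_i\delta_i>1-\delta$, all rounds are good and the invariants always hold. Assume this from now on. Any returned interval is then correct.

**The step size stays large.** Suppose a round halves $\eta$. Then no run had an open end, so an open end has probability less than $\gamma$. No bound changed, so every frequent pair satisfies
$$\mathsf U(z)\le P_z\mathsf U+3\eta,\qquad\mathsf L(z)\ge P_z\mathsf L-3\eta.$$

Let $\Gamma=\mathsf U-\mathsf L$. Consider a stored state $s$ that is not dead and whose pair $z=(s,\pi(s))$ is frequent. Since $z$ is active, $\mathsf L(s)\ge\mathsf L(z)$. If $z$ is the chosen exit, then $\mathsf U(s)=\mathsf U(z)$. Otherwise $z$ is marked, and $\mathsf U(s)=P_z\mathsf U$. In both cases
$$\Gamma(s)\le P_z\Gamma+6\eta.$$
Likewise, $\Gamma(z_0)\le P_{z_0}\Gamma+6\eta$.

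Follow a run until its end, or until it is about to play a pair that is not frequent. The expected number of pairs played is at most $h$. At a closed end, $\Gamma=0$. Any other way of stopping has total probability at most $(m_i+1)\gamma\le\varepsilon/2$, and there $\Gamma\le1$. Optional stopping yields
$$\varepsilon\le\Gamma(z_0)\le6\eta h+\varepsilon/2.$$
So $\eta$ is halved only when $\eta\ge\varepsilon/(12h)$, and $\eta\ge\varepsilon/(24h)$ throughout.

**Counting.** There are at most $m$ rounds that store a state and $O(\log(h/\varepsilon))$ that halve $\eta$. There are $O(mh/\varepsilon)$ rounds that change a bound. Between two resets, at most $m$ rounds call MERGE.

This makes $O(m^2h/\varepsilon)$ rounds, each with $K=\tilde O(mh^2/\varepsilon^3)$ simulations. Lemma 2 bounds the length of each simulation. Apart from the $O(M)$ words of BOTTOM, the stored data occupy $O(1)$ words per pair. □

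### A.5 Proof of Theorem 3

It suffices to adapt Lemmas 1 and 2.

In Lemma 1, Case 1 is unchanged. In Case 2, take a heavy state $y$ with a light successor $y'$. Except with probability $B(e^{-R/2}+e^{-R/6})$, each of the first $B$ windows has $C(y)\ge1$ and $C(y')<R$. Then $y$ fails whenever it is kept, and the same induction applies. The bound becomes $2Be^{-R/6}$.

In Lemma 2, use $H'$ in place of $H$. The argument for (2) shows that an excursion takes each transition of the BSCC with probability at least $\mu/(2H')$. The union bound now covers at most $wn^2\le4^j$ counts. The rest is unchanged. □

### A.6 Proof of Theorem 4

Let $\operatorname{Hel}(P,Q)=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2\in[0,2]$. We use these standard facts.

- $\operatorname{Hel}$ is jointly convex and does not increase under a common random map.
- $\operatorname{Hel}(P,Q)\le\operatorname{KL}(P\|Q)$, with natural logarithms.
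- $\operatorname{Hel}(P,Q)\le2\operatorname{Hel}(P,P')+2\operatorname{Hel}(P',Q)$.

Since $Q\le2P+2(\sqrt Q-\sqrt P)^2$ pointwise, every $f$ with values in $[0,2]$ also satisfies
$$\mathbb E_Qf\le2\,\mathbb E_Pf+4\operatorname{Hel}(P,Q).\tag{3}$$

A *sweep* is a passage from $g_1$ to $g_{b+1}$. We describe it by $Y=(Y_1,\dots,Y_b)$. Here $Y_i=\bot$ if gadget $i$ is skipped, and otherwise $Y_i\in\{1,2,3\}^\lambda$ lists the states visited in it.

Let $\nu_{x_i}$ be the law of this list when the gadget is entered at the left state, and $\nu'_{x_i}$ its law when it is entered at the shadow. For uniformly random $x_i$, *both laws average to the uniform distribution*, because the sequence of roles is independent of the permutations.

**Lemma 4 (One sweep).** *Let $X_1,\dots,X_b$ be independent and uniform, and let $W$ be arbitrarily correlated with $X$. Given $(X,W)$, let the $Y_i$ be independent, equal to $\bot$ with probability $\frac12$ and otherwise drawn from $\nu_{X_i}$. Let $W'$ be obtained from $(W,Y)$ by a fixed random map. Suppose $W$ and $W'$ range over sets of size at most $e^\Sigma$.*

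*Let $P$ be the law of $W'$ given $(X,W)$. Let $P_i$ be this law when $\nu_{X_i}$ is replaced by $(1-q)\nu_{X_i}+q\nu'_{X_i}$ in coordinate $i$. Then*
$$\sum_{i=1}^b\mathbb E\operatorname{Hel}(P,P_i)\le88\,q\Sigma.$$

*Proof.* Let $J$ contain each index independently with probability $\frac14$, independently of $(X,W)$. Generate $Y$ as follows. For $j\in J$, put $Y_j=\bot$. For $j\notin J$, put $Y_j=\bot$ with probability $\frac13$ and otherwise draw it from $\nu_{X_j}$. This gives the required law.

Let $Z_i=\big(J\setminus\{i\},(X_j)_{j\notin J\cup\{i\}}\big)$. Given $(X,W,J)$, the law of $(Y_j)_{j\ne i}$ depends only on $Z_i$. Let $Q_i^y$ be the resulting law of $W'$ when $Y_i$ is set to $y$, and put
$$\Delta_i(y)=\operatorname{Hel}(Q_i^y,Q_i^\bot).$$
The function $\Delta_i$ is determined by $(W,Z_i)$. Define
$$a_i=\mathbb E\,\mathbb E_{y\sim\nu_{X_i}}\Delta_i(y),\qquad a_i'=\mathbb E\,\mathbb E_{y\sim\nu'_{X_i}}\Delta_i(y).$$
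Both $P$ and $P_i$ are mixtures of the laws $Q_i^y$. They differ only in a part of weight $q/2$, where $y\sim\nu_{X_i}$ is replaced by $y\sim\nu'_{X_i}$. Convexity and the weak triangle inequality give
$$\mathbb E\operatorname{Hel}(P,P_i)\le q(a_i+a_i').\tag{4}$$

*First, an ordinary passage through a typical gadget has little effect.* Given $(X,W,J)$, the $Y_i$ are independent. Hence
$$\sum_iI(Y_i;W'\mid X,W,J)\le I(Y;W'\mid X,W,J)\le\Sigma.$$
Fix $(X,W,J)$ with $i\notin J$, and let $\bar Q$ be the conditional law of $W'$. The information between $Y_i$ and $W'$ is then
$$\tfrac13\operatorname{KL}(Q_i^\bot\|\bar Q)+\tfrac23\,\mathbb E_{y\sim\nu_{X_i}}\operatorname{KL}(Q_i^y\|\bar Q)\ \ge\ \tfrac16\,\mathbb E_{y\sim\nu_{X_i}}\Delta_i(y).$$
The event $i\notin J$ has probability $\frac34$ and is independent of $(X,W,Z_i)$. So $\sum_ia_i\le8\Sigma$.

*Second, a passage through the shadow looks ordinary.* Let $\rho_i$ be the law of $X_i$ given $(W,Z_i)$, and let $\upsilon$ be the uniform law. Write $\rho_i\nu$ and $\rho_i\nu'$ for the corresponding mixtures. As $\Delta_i$ is determined by $(W,Z_i)$,
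$$a_i=\mathbb E\,\mathbb E_{\rho_i\nu}\Delta_i,\qquad a_i'=\mathbb E\,\mathbb E_{\rho_i\nu'}\Delta_i.$$
Since $\upsilon\nu=\upsilon\nu'$, we have
$$\operatorname{Hel}(\rho_i\nu,\rho_i\nu')\le2\operatorname{Hel}(\rho_i\nu,\upsilon\nu)+2\operatorname{Hel}(\upsilon\nu',\rho_i\nu')\le4\operatorname{KL}(\rho_i\|\upsilon).$$
The variable $X_i$ is independent of $Z_i$, so $\mathbb E\operatorname{KL}(\rho_i\|\upsilon)=I(X_i;W\mid Z_i)$. By (3),
$$a_i'\le2a_i+16\,I(X_i;W\mid Z_i).$$
For each fixed $J$, independence of the $X_i$ gives
$$\sum_{i\in J}I\big(X_i;W\mid(X_j)_{j\notin J}\big)\le\Sigma.$$
Averaging over $J$ yields $\frac14\sum_iI(X_i;W\mid Z_i)\le\Sigma$. Thus $\sum_ia_i'\le16\Sigma+64\Sigma$, and (4) completes the proof. □

**Lemma 5 (Many sweeps).** *Let $\mathbb P,\mathbb Q$ be laws of finite-state Markov processes $W_0,\dots,W_v$ with the same initial distribution. Let $d_t$ be the value of $\operatorname{Hel}$ between their transition distributions at $W_{t-1}$, and let $\alpha=\mathbb E_{\mathbb P}\sum_{t=1}^vd_t$. Then every event $E$ satisfies*
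$$\mathbb Q(E)\ge\tfrac14\big(\mathbb P(E)-8\alpha\big).$$

*Proof.* Work under $\mathbb P$. Let $\Lambda_t$ be the square root of the likelihood ratio $\mathbb Q/\mathbb P$ of $W_0,\dots,W_t$. Then $\Lambda_t^2$ is a supermartingale starting at 1, and
$$\mathbb E[\Lambda_t\mid W_0,\dots,W_{t-1}]=\Lambda_{t-1}(1-d_t/2).$$
Let $\tau$ be the first $t$ with $\Lambda_t>2$, or $v$ if there is none. Then $\mathbb E\Lambda_\tau\ge1-\alpha$ and $\mathbb E\Lambda_\tau^2\le1$, so $\mathbb E(\Lambda_\tau-1)^2\le2\alpha$.

With probability at least $1-8\alpha$ we therefore have $|\Lambda_\tau-1|\le\frac12$. This forces $\tau=v$ and $\Lambda_v^2\ge\frac14$. Finally, $\mathbb Q(E)\ge\mathbb E[1_E\Lambda_v^2]$. □

**Parameters of the chains.** We have $n\le H/64<2^D\le H/32$ and $D\le n/2$. The number of states is $D+b(3\lambda+2)+1\le n$.

The reachable states of $\mathcal C_x$ form one BSCC. Crossing the delay states and completing a sweep takes at most $2^{D+1}+b(\lambda+2)\le3\cdot2^D$ expected steps. Each such cycle takes any given transition of the BSCC with probability at least $\frac18$. Allowing for the unfinished first cycle, both hitting parameters are at most $27\cdot2^D\le H$.

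**Reduction to sweeps.** Suppose a sound algorithm runs within $T$ steps and $\beta$ bits on every $\mathcal C_x$. Let $W_t$ be its memory content when sweep $t+1$ starts, with two additional absorbing values.

- *Accept:* it has already returned an interval containing 0, without exceeding $\beta$ bits.
- *Reject:* it has not accepted, and it has stopped, has exceeded $\beta$ bits, or never starts that sweep.

Thus $W_t$ has at most $2^\beta+2\le e^{2\beta}$ values.

Let $\mathcal C'_{x,i}$ be $\mathcal C_{x,i}$ with the last shadow state of gadget $i$ leading to $g_{i+1}$ instead of the goal. Draw the description $Y$ of each sweep in full, even if the algorithm restarts in the middle of it.

In all of $\mathcal C_x$ and $\mathcal C'_{x,i}$, the variable $W_0$ has the same law. Also, $W_t$ arises from $(W_{t-1},Y)$ by the same random map. This holds in the grey box too, where $q=1$ and the number of successors of a state depends only on its name.

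Let $v=\lfloor20T/2^D\rfloor$, and let $E$ be the event that $W_v$ is *accept*. A sweep starts only after $D$ consecutive advances through the delay states. So at most $T/2^D$ sweeps start within $T$ steps in expectation, and more than $v$ do so with probability at most $\frac1{20}$. Hence
$$\Pr\nolimits_{\mathcal C_x}(E)\ge\tfrac9{10}-\tfrac1{10}-\tfrac1{20}=\tfrac34.\tag{5}$$

On $\mathcal C_{x,i}$, accepting is an error. This chain behaves like $\mathcal C'_{x,i}$ until the last shadow state is reached, which has probability $q2^{-\lambda}\le q/n$ per sweep. Hence
$$\Pr\nolimits_{\mathcal C'_{x,i}}(E)\le\tfrac1{10}+vq/n.\tag{6}$$

**Conclusion.** Apply Lemma 5 to $\mathcal C_x$ and $\mathcal C'_{x,i}$, and average over uniform $x$ and $i$. By Lemma 4 with $\Sigma=2\beta$, each sweep contributes at most $176q\beta/b$ to the average of $\alpha$. By convexity it also contributes at most $q$. So this average is at most
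$$\bar\alpha=vq\min\{1,176\beta/b\}.$$

Suppose $\bar\alpha\le\frac1{32}$. By (5) and Lemma 5, the left side of (6) is at least $\frac18$ on average. On the other hand $vq\le b/32$, so its right side is less than $\frac1{10}+\frac1{40}=\frac18$. This is a contradiction. Therefore
$$T\ge\frac{v\,2^D}{20}\ge\frac{H}{1280}\cdot\frac1{32q}\max\Big\{1,\frac b{176\beta}\Big\}.$$
Since $b=\Omega(n/\log n)$, taking $q=p_{\min}$ and $q=1$ gives the two claims. □

### A.7 Proof of Theorem 5

For $x\in\{1,\dots,A\}^k$, take states $s_1,\dots,s_{k+1}$ with $s_1$ initial. In $s_i$ with $i\le k$, action $x_i$ leads to $s_{i+1}$ and all other actions lead to $s_1$. The state $s_{k+1}$ is absorbing and is not a goal. The value is 0, and $H\le k$.

With probability at least $\frac8{10}$, the algorithm returns an interval containing 0 within its resources. It does so without visiting $s_{k+1}$ with probability at most $\frac1{10}$, because it is also sound when $s_{k+1}$ is a goal. So it reaches $s_{k+1}$ within its resources with probability at least $\frac7{10}$.

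For a memory content $w<2^\beta$, let $f_w(x)$ be the probability that the algorithm plays $x_1,\dots,x_k$ when started with $w$ and shown $s_1,\dots,s_k$ in turn. Then $\sum_xf_w(x)\le1$. Hence some $x$ has $\sum_wf_w(x)\le2^\beta/A^k$.

For this $x$, a successful passage starts at any given step, from a content below $2^\beta$, with probability at most $2^\beta/A^k$. Thus $\frac7{10}\le T\,2^\beta/A^k$. □
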